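# Superlinear convergence without regularity for fixed points of tame nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SuperMann scheme of Themelis and Patrinos finds a fixed point of a nonexpansive operator on $\mathbb R^n$ from operator evaluations alone. With Broyden directions it is superlinear if the residual is metrically subregular and calmly semidifferentiable at the limit and the inverse Broyden matrices stay bounded. We show that none of these three requirements is needed when the operator is definable in an o-minimal structure, as are the usual splitting operators for linear, semidefinite, power and exponential cone programs. One additional evaluation per iteration yields a deterministic scheme whose residual is never larger than SuperMann's and vanishes $R$-superlinearly for every such operator. The proof rests on a rigidity theorem for rescaled monotone operators, which compensates for the absence of an objective function. This scheme involves a universal search, so the result concerns oracle complexity. For subanalytic operators we also give an explicit method that comes within $\varepsilon$ of a fixed point in $O(\log\log(1/\varepsilon))$ evaluations, again without regularity assumptions.

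## I. Introduction

Most splitting algorithms of convex optimization iterate a nonexpansive operator $T$ to find a zero of the residual $R=\mathrm{id}-T$. They converge from every starting point, but often slowly. The SuperMann scheme [1] accelerates them with the same oracle $x\mapsto Tx$. Its main theorem [1, §VI-C] gives superlinear convergence with modified Broyden directions under three hypotheses:

- the inverse Broyden matrices are bounded;
- $R$ is calmly semidifferentiable, hence strictly differentiable, at the limit $x_\star$;
- $R$ is metrically subregular there, that is, $\operatorname{dist}(x,\operatorname{fix}T)\le\gamma\|Rx\|$ near $x_\star$.

Other superlinear methods weaken some of these hypotheses but retain an error bound. SuperPolyak [2] treats semismooth, metrically subregular equations using generalized Jacobians. The quasi-Newton method of [3] has an explicit superlinear rate for smooth, strongly monotone equations. The Newton-like methods of [4] allow Hölder error bounds with exponent above $1/2$.

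A different approach replaces regularity at the unknown solution by *tameness*, which can be read off the formulas that define $T$. Locally Lipschitz tame maps are semismooth [5], and tameness gives rates for fixed-point iterations [6], [7], although these are in general sublinear. For arbitrary nonexpansive operators, cutting-plane methods reduce the residual linearly [8]. To our knowledge, no faster rate has been published even for the class of all semialgebraic nonexpansive operators.

### A. Proposed methodology

We magnify $R$ around a solution by affine changes of coordinates, which we call *frames*. For tame $R$ the magnified operators converge, and each frame is asymptotically obtained from the previous one by a fixed affine map. A method that knows the current frame can therefore jump far ahead.

Such a jump amplifies some of the errors in the frame. Our central result is that all exponentially amplified errors can be measured with a number of evaluations that does not depend on the length of the jump.

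### B. Contributions

1. We give a deterministic scheme, with a bounded number of evaluations per iteration, such that $x_k\to x_\star\in\operatorname{fix}T$ and $\|Rx_k\|^{1/k}\to0$ whenever $T$ is definable near $x_\star$ in some o-minimal structure (Theorem VI.3). No error bound, differentiability, isolatedness or matrix bound is assumed. The residual estimates of [1] are inherited for all operators, definable or not.
2. For subanalytic $T$ we give an explicit method whose iterates converge with $R$-order greater than one per evaluation (Theorem VI.4).
3. We show that definability cannot be dropped from the first result, and cannot replace subanalyticity in the second (Proposition VI.5).

We count evaluations of $T$ and work in exact arithmetic. The results are asymptotic, and we do not estimate when the fast regime begins.

### C. Paper organization

Section II gives examples and Section III collects known facts. Section IV reduces superlinear convergence to the existence of arbitrarily fast linear methods. Section V studies the magnified operators, and Section VI derives the main results. The longer proofs are in the Appendices.

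## II. Motivating examples

Let $n=1$ and $Rx=x^3$ near $0$. Every SuperMann step has length $O(\|Rx_k\|)$, so it cannot converge even linearly, whatever directions are used. Alternating projections between a disc and a tangent line, considered in [1, §II], also violate subregularity. Both examples are semialgebraic.

Now let $Rx=\operatorname{sign}(x)e^{-1/|x|}$ near $0$. This operator is definable but satisfies no Hölder error bound. Its magnifications converge to the normal cone of an interval. Thus limits of magnified operators can be set-valued and discontinuous, although $R$ is Lipschitz.

Discontinuities are the main obstacle. An evaluation of the monotone semialgebraic map $x\mapsto\operatorname{sign}(x-\xi)$ at $x\ne\xi$ reveals only one bit of $\xi$. In minimization one could locate the jump from the values $|x-\xi|$. A general residual, such as that of a primal-dual splitting, is not a gradient, and no such values exist. We shall prove that nonexpansiveness prevents jumps from hiding the information that a fast method needs.

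## III. Notation and known results

### A. Nonexpansive operators

Throughout, $T:\mathbb R^n\to\mathbb R^n$ is nonexpansive and $\operatorname{fix}T\neq\emptyset$. Other inner products reduce to the Euclidean one by a change of coordinates. The set $\operatorname{fix}T$ is closed and convex, and

$$\langle Rx-Rx',x-x'\rangle\ge\tfrac12\|Rx-Rx'\|^2. \tag{1}$$

We use the following facts [9, Ch. 12]. A continuous, strongly monotone map of $\mathbb R^n$ is a homeomorphism. The firmly nonexpansive maps of $\mathbb R^n$ are exactly the resolvents $(\mathrm{id}+G)^{-1}$ of maximally monotone operators $G$. Pointwise convergence of resolvents is equivalent to convergence of the graphs.

We write $u_{<i}$, $u_{\le i}$, $u_{>i}$ for blocks of coordinates. The positive constants $c,C$ may change from line to line.

### B. Definable maps

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and the maps with such graphs, are called *definable*.

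Two examples are the globally subanalytic sets $\mathbb R_{\rm an}$ and the structure $\mathbb R_{\rm an,exp}$ obtained by adding the exponential. First-order constructions preserve definability. Hence gradients, projections and proximal maps of definable data, and their compositions, are definable. We need the following facts [10], [11].

- **(D1)** A definable function of one variable is eventually $C^1$ and has a limit in $[-\infty,\infty]$ at $+\infty$.
- **(D2)** A definable subset of $\mathbb R^n$ with empty interior has dimension less than $n$, and so does its closure, which is a null set. Definable maps are $C^3$ off such a set and do not increase dimension. A closed definable set of dimension less than $n$ is a $C^3$ hypersurface near each of its points, except for a definable subset of dimension at most $n-2$.
- **(D3)** A bounded function of $\mu>0$ definable in $\mathbb R_{\rm an}$ is, for small $\mu$, a convergent power series in $\mu^{1/p}$ for some integer $p\ge1$.

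We call a family indexed by $t$ definable if it is definable as a function of $e^t$ for large $t$. This property is preserved by $d/dt$.

**Lemma III.1.** *If a definable family $f_t$ converges pointwise on a ball as $t\to\infty$, then on a smaller ball it converges uniformly to a $C^3$ map.*

*Proof.* By (D2) we may assume that the limit $f$ is $C^3$. The definable sets $\{u:\|f_t(u)-f(u)\|\le1/k\ \ \forall t\ge l\}$, $k,l\in\mathbb N$, have nowhere dense boundaries. At every $u$ outside these boundaries, $f_t(u')-f(u')\to0$ as $(t,u')\to(\infty,u)$. The points with this property form a definable comeager set, which therefore contains a closed ball. By compactness the convergence is uniform there. ∎

### C. Frames

A *frame* is an affine map $g(u)=L_gu+b$ with $L_g$ upper triangular and with positive diagonal. Frames form a Lie group $\mathbb G$ with identity $I$. Its Lie algebra $\mathfrak g$ consists of the affine fields $X(u)=L_Xu+b$ with $L_X$ upper triangular. We regard both as upper triangular matrices of order $n+1$, so that $(XY)(u)=L_XY(u)$, and we put $[X,Y]=XY-YX$.

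For a map $H$ with values in $\mathbb R^n$ let

$$g^*H(u)=L_g^\top H(gu),\qquad \mathcal L_XH=\tfrac{d}{d\tau}\big|_{\tau=0}(e^{\tau X})^*H=DH\,X+L_X^\top H .$$

The operation $g^*$ preserves monotonicity, and $(gg')^*=g'^*g^*$. Writing $\partial_X$ for the derivative along $X$, direct differentiation gives

$$\mathcal L_{[X,Y]}=\mathcal L_Y\mathcal L_X-\mathcal L_X\mathcal L_Y,\qquad \partial_Y\langle H,X\rangle=\langle\mathcal L_YH,X\rangle+\langle H,[X,Y]\rangle . \tag{2}$$

## IV. General abstract framework

Let $(\bar x_k)$ be generated by SuperMann with any directions satisfying $\|d_k\|\le D\|R\bar x_k\|$, and keep it constant if it stops. By [1, §VI-A], each iteration uses a bounded number of evaluations and $\bar x_k$ converges to a fixed point. We denote this limit by $x_\star$.

A *program* is a deterministic procedure that works in cycles of a fixed number $N$ of evaluations. The last point evaluated in cycle $\ell$ is its output $c_\ell$. Algorithm 1 runs countably many programs alongside SuperMann, in the manner of Levin's universal search [12].

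> **Algorithm 1** (general framework)
>
> **Require** a countable family of programs, and a list in which each pair (program, positive integer $C$) occurs infinitely often. Threads $j=1,2,\dots$ each start at the head of the list.
>
> For $k=1,2,\dots$:
>
> 1. Compute $\bar x_k$.
> 2. Let $j$ be such that $k/2^{j-1}$ is an odd integer. Advance the program of thread $j$ by one evaluation.
> 3. If it outputs $c_\ell$, put $\beta=C\,2^{-4^jN\ell}$. Record $(c_\ell,\beta)$ if $\|Rc_\ell\|\le\beta$ and $\|c_\ell-\bar x_k\|\le2^{-j}$. If this test fails, or the program meets an undefined operation, thread $j$ starts the next pair in the list.
> 4. Let $c$ be a recorded point with least $\beta$. Set $x_k=c$ if $c$ exists and $\|Rc\|<\|R\bar x_k\|$, and $x_k=\bar x_k$ otherwise.

**Theorem IV.1.** *The sequence $(x_k)$ is bounded and $\|Rx_k\|\le\|R\bar x_k\|$. Suppose that for all $\varrho,\varepsilon\in(0,1)$ some program in the family satisfies*

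$$\|c_\ell-x_\star\|\le\varepsilon\ \text{ for all }\ell,\qquad \|Rc_\ell\|=O(\varrho^{N\ell}). \tag{3}$$

*Then $x_k\to x_\star$ and $\|Rx_k\|^{1/k}\to0$.*

*Proof.* The first claim follows from steps 3 and 4.

Fix $j$ and take a program satisfying (3) with $\varrho=2^{-4^j}$ and $\varepsilon=2^{-j-1}$. Paired with a large $C$, it passes every test once $\bar x_k$ stays within $2^{-j-1}$ of $x_\star$. This pair recurs in the list, so thread $j$ eventually stays with one pair.

By iteration $k$, thread $j$ has made $k/2^j+O(1)$ evaluations. Its least recorded $\beta$ thus eventually lies between two constant multiples of $2^{-2^jk}$. Hence $\limsup\|Rx_k\|^{1/k}\le2^{-2^j}$ for every $j$.

It also follows that the point $c$ of step 4 comes from a thread $j(k)\to\infty$ and was recorded at an iteration $k'\to\infty$. Since $\|c-\bar x_{k'}\|\le2^{-j(k)}$, we get $x_k\to x_\star$. ∎

It remains to construct programs satisfying (3). They may depend on $T$, but only through finitely many rational numbers.

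## V. Magnification at a fixed point

In this section $R$ satisfies (1), has a unique zero $z$, and is definable near $z$. Uniqueness is removed in Section VI.

### A. Normal frames

Let $a_j^\pm\in\mathbb R^i$, $j\le i$, have norm at most $C$, vanishing first $j-1$ entries, and $\pm(a_j^\pm)_j\ge\frac12$. Back substitution, starting from the last coordinate, gives

$$\|u\|\le C'\max_{j,\pm}\langle a_j^\pm,u\rangle\qquad\forall u\in\mathbb R^i, \tag{4}$$

where $C'$ depends only on $C$ and $i$.

**Lemma V.1.** *Let $M:\mathbb R^n\to\mathbb R^n$ be continuous and strongly monotone. There are a frame $F$ and points $p_i^\pm$, $i\le n$, with $p_i^+-p_i^-=2e_i$ and*

$$p_i^\pm=(*,\dots,*,\pm1,0,\dots,0),\qquad F^*M(p_i^\pm)=(0,\dots,0,\pm1,*,\dots,*). \tag{5}$$

*Here $\pm1$ is in position $i$, and all entries are bounded in terms of $n$ alone.*

*Proof.* We use induction on $n$, the case $n=0$ being void. Let $x(s)$ be the unique point with $x_n=s$ and $M(x)_{<n}=0$. The function $s\mapsto M(x(s))_n$ is continuous and strongly increasing. So there are unique $s^-<s^+$ with $M(x(s^\pm))_n=\pm2/(s^+-s^-)$.

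Let $s^0$ be their midpoint and let $F'$ be the frame of $M(\cdot,s^0)_{<n}$. Put

$$F(u)=(F'u_{<n},s^0)+\tfrac12u_n\big(x(s^+)-x(s^-)\big).$$

Then $p_n^\pm=F^{-1}x(s^\pm)$ has the form $(m,\pm1)$, and $F^*M(p_n^\pm)=\pm e_n$. The other points are those of $F'$ with a zero appended.

Let $p$ be one of these other points and $q=F^*M(p)$. By induction, $p$ and $q_{<n}$ are bounded. Monotonicity between $p$ and $p_n^\pm$ gives

$$|q_n|\le1+\langle q_{<n},p_{<n}-m\rangle .$$

By (4), these inequalities bound $m$, and then they bound each $q_n$. ∎

Let $F_t$ be the frame so constructed for $M=e^tR+\mathrm{id}$, and define the *magnified operators*

$$G_t=e^tF_t^*R .$$

**Proposition V.2** (limit operator). *As $t\to\infty$ the following hold.*

1. *$F_t$ is definable, $F_t(u)\to z$ locally uniformly in $u$, and $F_t^{-1}z$ is bounded.*
2. *$G_t$ converges graphically to a definable maximally monotone operator $G$. Its graph contains pairs $(p_i^\pm,q_i^\pm)$ of the form (5) with $p_i^+-p_i^-=2e_i$. The set $\Omega=\operatorname{int}\operatorname{conv}\operatorname{dom}G$ contains $0$.*
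3. *For each $p\in\Omega$ there are $r,C>0$ such that, for large $t$ and all $u$,*
$$r\|G_t(u)\|\le\langle G_t(u),u-p\rangle+C(1+\|u\|). \tag{6}$$
4. *For each $i$ and each small $v\in\mathbb R^{n-i}$ there are $(u^\pm,y^\pm)\in\operatorname{gph}G$ with $u^\pm_{>i}=v$, $y^\pm_{<i}=0$ and $y_i^\pm=\pm\frac12$.*

*Proof.* See Appendix A. ∎

For $w\in\mathbb R^n$ and $g\in\mathbb G$ put $\Theta_w(g)=(\mathrm{id}+g^*G)^{-1}w$.

**Proposition V.3** (rigidity).

1. *If $X\in\mathfrak g$ and $(e^{\tau X})^*G=G$ for all $\tau$, then $X=0$.*
2. *$F_t^{-1}\dot F_t$ converges to some $A\in\mathfrak g$. Hence $F_t^{-1}F_{t+h}\to e^{hA}$ for every $h$.*
3. *There are finitely many rational points $w_i$ such that $\Theta=(\Theta_{w_i})_i$ is $C^1$ near $I$ and has injective derivative at $I$.*

*Proof.* See Appendix A. ∎

### B. Errors that few evaluations can detect

Resolvents thus determine a frame locally, but their cost grows with the accuracy required. We now ask what single evaluations reveal.

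Call $u$ and $u'$ *comparable* if $\|G_t(u)\|/\|G_t(u')\|$ has a finite positive limit.

**Definition V.4.** An open ball is

- *null* if $G_t\to0$ uniformly on it;
- *steady* if, for a point $u_0$ in it, $\lim\|G_t(u_0)\|\in(0,\infty]$ and $G_t/\|G_t(u_0)\|$ converges uniformly on it to a nowhere zero $C^3$ map $H$;
- *steep* if $\|G_t\|\to\infty$ at each of its points, $G_t/\|G_t\|$ converges uniformly on it to a $C^3$ map $H$, and no comparability class in it has an interior point.

Points of such balls are *regular*.

Balls of different kinds are disjoint. Regularity is a first-order property. By (D1), (D2) and Lemma III.1, every ball contains a ball of one of the three kinds. Therefore the nonregular points form a closed definable set $\Sigma$ of dimension less than $n$.

Let $E(\alpha)$ be the sum of the generalized eigenspaces of $-L_A^\top$ with eigenvalues at most $\alpha$. All the eigenvalues are real, because $L_A$ is triangular.

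**Lemma V.5.**

1. *On a steady ball, $H$ is monotone, $\mathcal L_AH=-sH$, and $H$ takes values in $E(s/2)$, where $s=1-\lim\frac d{dt}\log\|G_t(u_0)\|\in[0,1]$.*
2. *On a steep ball, $\mathcal L_AH$ is parallel to $H$, $\langle H,A\rangle=0$, and $\langle DH(u)v,v\rangle\ge0$ whenever $v\perp H(u)$.*

*Proof.* See Appendix A. ∎

Let $\mathfrak s$ be the space of all $X\in\mathfrak g$ such that $\mathcal L_XH=\kappa H$ on each steady or steep ball. Here $\kappa$ must be a constant on each steady ball, and may be a function on a steep one. These are the frame errors that normalized evaluations at regular points do not see.

By Lemma V.5 and (2), the linear map $X\mapsto[X,A]$ preserves $\mathfrak s$. Its spectrum is real, since $A$ is triangular. It generates $X\mapsto e^{-hA}Xe^{hA}$, which describes how an error is transformed by a jump of length $h$.

**Theorem V.6** (detectability). *If $X\in\mathfrak s$ and $[X,A]=\omega X$ with $\omega>0$, then $X=0$. Consequently, with $d=\dim\mathfrak g$,*

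$$\|e^{-hA}Xe^{hA}\|\le Ch^d\|X\|\qquad\forall X\in\mathfrak s,\ h\ge1. \tag{7}$$

*Proof.* See Appendix B. ∎

## VI. The accelerated schemes

### A. Tracking programs

We approximate resolvents by the center-of-gravity method, combined with an accuracy certificate in the sense of [13].

Given a map $M$ and integers $\rho,K$, the routine $\mathrm{CUT}(M,\rho,K)$ starts from the cube $[-\rho-1,\rho+1]^n$. For $l=1,\dots,K$ it evaluates $M$ at the centroid $u_l$ of the current polytope. If $M(u_l)=0$, it returns $u_l$. Otherwise it sets $d_l=M(u_l)/\|M(u_l)\|$ and keeps the part of the polytope where $\langle d_l,u_l-u\rangle\ge0$.

It then solves a linear program for convex weights $\alpha_l$ that minimize

$$\max_{u\in[-\rho,\rho]^n}\ \sum_l\alpha_l\langle d_l,u_l-u\rangle, \tag{8}$$

and returns the average of the $u_l$ with weights proportional to $\mu_l=\alpha_l/\|M(u_l)\|$.

**Lemma VI.1.** *Let $M$ be $1$-strongly monotone with a zero $u_\star\in[-\rho,\rho]^n$. Suppose that $c\|M(u)\|\le\langle M(u),u\rangle+C$ on the initial cube. Then $K=O(\log(1/\delta))$ suffices to return a point within $\delta$ of $u_\star$, with constants depending only on $n,\rho,c,C$.*

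*Proof.* A cut through the centroid retains at most the fraction $1-1/e$ of the volume [14]. Hence, for small $\eta$ and $K=O(\log(1/\eta))$, the last polytope contains no ball of radius $\eta$. It follows that $\min_l\langle d_l,u_l-u\rangle\le\eta$ on $[-\rho,\rho]^n$. By the minimax theorem, the optimal value of (8) is at most $\eta$.

Taking $u=0$ gives $\sum\mu_l\ge(c-\eta)/C$. Taking $u=u_\star$ gives $\sum\mu_l\|u_l-u_\star\|^2\le\eta$. The error is therefore $O(\sqrt\eta)$. ∎

A *rational slice* is an affine subspace obtained by fixing some coordinates at rational values. Restricting $R$ to a slice means keeping only the free variables and the corresponding components of $R$. This preserves (1).

> **Algorithm 2** (tracking program)
>
> **Require** a rational slice, to which $R$ is restricted, and the following rational data: an initial frame $F$; positive integers $\lambda,\gamma,\rho,K$; finitely many points $w_i$ and pairs $(u_i,u_i')$; polynomial maps $\Pi_1,\Pi_2$ with values in $I+\mathfrak g$.
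>
> Repeat:
>
> 1. Let $\hat\Theta_i=\mathrm{CUT}(\mathrm{id}-w_i+\lambda F^*R,\rho,K)$ for each $i$. Set $F\gets F\,\Pi_1(\hat\Theta)$.
> 2. Let $\hat O_i=F^*R(u_i')/\|F^*R(u_i)\|$ for each $i$. Set $F\gets F\,\Pi_2(\hat O)$ and $\lambda\gets\gamma\lambda$.
> 3. Evaluate $T$ at $F(0)$ and output this point.

Cycles are padded to equal length. If the slice is a single point, the program simply outputs it. There are countably many tracking programs, and the family does not depend on $T$ or on any o-minimal structure.

**Proposition VI.2.** *If $T$ is definable near $x_\star$, then for all $\varrho,\varepsilon\in(0,1)$ some tracking program satisfies (3).*

*Proof.* *Choice of the slice.* Choose a set of coordinates that parametrizes the affine hull of $\operatorname{fix}T$. The fixed points at which these coordinates are rational are dense in $\operatorname{fix}T$. So some rational slice meets $\operatorname{fix}T$ in a single point $z$, with $\|z-x_\star\|<\varepsilon$ and $T$ definable near $z$.

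For $x$ in the slice, the right side of

$$\tfrac12\|Rx\|^2\le\langle Rx,x-z\rangle \tag{9}$$

involves only the restricted operator. Hence $z$ is its only zero. We apply Section V to the restricted operator.

*Choice of the measurements.* Consider pairs $(u,u')$ in a common steady ball, and pairs $u=u'$ in a steep ball. For $F=F_tg$, the quotient $F^*R(u')/\|F^*R(u)\|$ converges to

$$O_{u,u'}(g)=g^*H(u')/\|g^*H(u)\|,$$

uniformly for $g$ near $I$. The derivative of $O_{u,u'}$ at $I$ vanishes on $X$ exactly when $\mathcal L_XH(u')=\kappa(u)H(u')$, where $\kappa=\langle\mathcal L_XH,H\rangle/\|H\|^2$. So the common kernel of these derivatives is $\mathfrak s$. By continuity and finite dimension, finitely many rational pairs already have this common kernel. Let $O$ collect their maps.

For small $X\in\mathfrak s$, the map $(e^X)^*H$ is a positive multiple of $H$ near the chosen points, with a constant factor on each steady ball. Thus $O(e^Xg)=O(g)$ for $g$ near $I$.

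Fix a complement $\mathfrak m$ of $\mathfrak s$ in $\mathfrak g$. Each $g$ near $I$ can be written as $e^Xe^Z$ with $X\in\mathfrak s$, $Z\in\mathfrak m$ and $\|X\|+\|Z\|\le C\|g-I\|$. The map $Z\mapsto O(e^Z)$ is an embedding near $0$, so $Z$ is a continuous function of $O(g)$.

Take $\Theta$ from Proposition V.3. Fix $\varepsilon_0$ so small that the statements above hold on $\mathcal K=\{g:\|g-I\|\le\varepsilon_0\}$, that $\Theta$ is bi-Lipschitz on $\mathcal K$, and that $\|g(0)\|\le r/2$ on $\mathcal K$. Here $r$ is the constant in (6) for $p=0$.

By (6), Lemma VI.1 applies to $\mathrm{id}-w_i+g^*G_t$ with $\rho,c,C$ uniform in $g\in\mathcal K$ and large $t$. By graphical convergence, the zeros of these maps converge to $\Theta_{w_i}(g)$ uniformly on $\mathcal K$. Nothing so far depends on the length of the jump.

*One cycle.* Let $\gamma=e^h$ be a large integer and let $\delta=c_0h^{-d}$, where $c_0$ is small and independent of $h$. Choose $K=O(\log h)$ so that CUT has accuracy $\delta$. Suppose that a cycle starts with $\lambda=e^t$ and $F=F_tg$, where $g\in\mathcal K$.

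The map $\Theta(g)\mapsto g^{-1}$ has a Lipschitz extension with values in $I+\mathfrak g$. Let $\Pi_1$ be a rational polynomial map within $\delta$ of this extension on a compact neighborhood of $\Theta(\mathcal K)$. For large $t$, step 1 then produces $F_tg'$ with $\|g'-I\|\le C\delta$. Write $g'=e^Xe^Z$ as above. By (7) and the choice of $c_0$,

$$\|e^{-hA}e^Xe^{hA}-I\|\le\varepsilon_0/2 .$$

Let $\Pi_2$ be a rational polynomial approximation of the continuous map $O(e^Z)\mapsto e^{-Z}e^{hA}$. Step 2 produces $F_{t+h}g^+$, where

$$g^+=(F_{t+h}^{-1}F_t)\,e^Xe^Z\,\Pi_2(\hat O).$$

Here $h$ is fixed, $F_{t+h}^{-1}F_t\to e^{-hA}$, and $\hat O-O(e^Z)\to0$ uniformly. So if $\Pi_2$ is accurate enough and $t$ is large, then $g^+$ is within $\varepsilon_0/2$ of $e^{-hA}e^Xe^{hA}$. Hence $g^+\in\mathcal K$.

*Conclusion.* Start from a large integer $\lambda=e^{t_0}$ and a rational frame in $F_{t_0}\mathcal K$. By induction, $c_\ell=F_t(g(0))$ with $t=t_0+\ell h$ and some $g\in\mathcal K$. If $t_0$ is large, all outputs are within $\varepsilon$ of $x_\star$.

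By (6), $G_t(g(0))$ is bounded. Thus (9) gives, for the unrestricted residual,

$$\tfrac12\|Rc_\ell\|^2\le e^{-t}\big\langle G_t(g(0)),\,g(0)-F_t^{-1}z\big\rangle=O(e^{-\ell h}).$$

A cycle costs $N=O(\log h)$ evaluations, so $e^{-h/2}\le\varrho^N$ when $h$ is large. ∎

### B. Superlinear convergence

**Theorem VI.3** (main theorem). *Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive with $\operatorname{fix}T\ne\emptyset$. Run Algorithm 1 with the tracking programs, from any starting point. Each iteration uses one more evaluation than SuperMann, and the following hold.*

1. *$(x_k)$ is bounded, $\|Rx_k\|\le\|R\bar x_k\|$, and $\operatorname{dist}(x_k,\operatorname{fix}T)\to0$.*
2. *If $T$ is definable in some o-minimal structure on a neighborhood of $x_\star=\lim\bar x_k$, then*
$$x_k\to x_\star\qquad\text{and}\qquad\|Rx_k\|^{1/k}\to0 .$$
*In particular, residual $\varepsilon$ is reached after $o(\log(1/\varepsilon))$ evaluations.*

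*Proof.* Combine Theorem IV.1 and Proposition VI.2. The distance in claim 1 vanishes because every cluster point of the bounded sequence $(x_k)$ has zero residual. ∎

If, in claim 2, a Hölder error bound with any exponent holds near $x_\star$, then $\operatorname{dist}(x_k,\operatorname{fix}T)$ also vanishes $R$-superlinearly.

### C. An explicit scheme for subanalytic operators

For subanalytic operators the search reduces to an anchor point and two integers, and the rate improves. Put $M_\mu(x)=Rx+\mu(x-a)$ and let $x(\mu)$ be its unique zero. By monotonicity, $\|x(\mu)-z\|\le\|a-z\|$ for every $z\in\operatorname{fix}T$. By strong monotonicity, the test

$$\|M_{\mu_i}(v_i)\|\le\mu_is^m,\qquad \mu_i=(is)^p,\quad i=1,\dots,m, \tag{10}$$

certifies that $\|v_i-x(\mu_i)\|\le s^m$.

> **Algorithm 3** (extrapolation scheme)
>
> **Require** a list in which each triple $(a,p,m)$, with $a\in\mathbb Q^n$ and positive integers $p,m$, occurs infinitely often.
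>
> For $\nu=1,2,\dots$, using the $\nu$-th triple:
>
> 1. Set $s=1/(\nu+1)$. Iterate the contractions $v_i\gets(Tv_i+\mu_ia)/(1+\mu_i)$, starting from $a$, until (10) holds.
> 2. Output $v_1$. Let $\pi$ be the polynomial of degree less than $m$ with $\pi(is)=v_i$.
> 3. For each $i$, set $\mu_i=(is^2)^p$ and $v_i=\pi(is^2)$. Form the forward-difference Jacobian $B_i$ of $M_{\mu_i}$ at $v_i$ with increment $s^m$. Apply $v_i\gets v_i-B_i^{-1}M_{\mu_i}(v_i)$ twice.
> 4. Set $s\gets s^2$. If some $B_i$ was singular or (10) fails, pass to the next $\nu$. Otherwise go to step 2.

**Theorem VI.4.** *Suppose that the restriction of $T$ to each ball is definable in $\mathbb R_{\rm an}$. Let $x_k$ be the latest output of Algorithm 3 after $k$ evaluations. Then there are $x_\infty\in\operatorname{fix}T$, $c,C>0$ and $\vartheta>1$ such that*

$$\|x_k-x_\infty\|\le C\exp(-c\,\vartheta^k).$$

*Proof.* Let $a$ range over the unit ball, so that all the paths lie in one ball. The set $S$ of points of this ball near which $R$ is not $C^2$ has dimension less than $n$. The pairs $(a,\mu)$ with $\mu<1$ and $x(\mu)\in S$ lie in the image of $S\times(0,1)$ under $(x,\mu)\mapsto(x+Rx/\mu,\mu)$. They therefore form a set of dimension at most $n$. Its fibers cannot be infinite over an open set of anchors, so some rational $a$ has a finite fiber. Fix such an $a$.

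For small $\mu$, consider the supremum of all $r\le1$ such that $R$ is $C^2$, with $\|D^2R\|\le1/r$, on the ball of radius $r$ around $x(\mu)$. It is positive and definable. By (D3) it exceeds $\mu^q$ for some integer $q$ and all small $\mu$. Also by (D3), $s\mapsto x(s^p)$ extends analytically across $0$ for some $p$. Take $m>4pq+6p$.

Suppose that (10) holds for this triple with $s$ small. The interpolation error formula shows that $\pi(is^2)$ is within $O(s^m)$ of $x(\mu_i)$, where now $\mu_i=(is^2)^p$. At this distance from $x(\mu_i)$ we have

$$\|DM_{\mu_i}-B_i\|=O(\mu_i^{-q}s^m),\qquad \|(DM_{\mu_i})^{-1}\|\le1/\mu_i .$$

Hence $B_i$ is invertible, and each of the two corrections multiplies the error by $O(s^{m-2p(q+1)})$. Afterwards

$$\|M_{\mu_i}(v_i)\|=O(s^{3m-4p(q+1)})=o(s^{2p+2m}),$$

so (10) holds with $s^2$ in place of $s$.

Thus this triple never fails when it is started with large $\nu$, and the algorithm eventually stays with some triple. From then on, every $m(n+3)$ evaluations square $s$. By (D3), the path of that triple satisfies $\|x(\mu)-x_\infty\|=O(\mu^\alpha)$ for some $\alpha>0$ and some $x_\infty$, which is a fixed point by continuity. Finally, (10) gives $\|v_1-x_\infty\|\le s^m+O(s^{p\alpha})$. ∎

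### D. Limits of acceleration

**Proposition VI.5.** *Consider a deterministic method on $\mathbb R$ and let $x_k$ be the $k$-th point at which it evaluates $T$.*

1. *For each integer $p\ge1$ there is a nonexpansive $C^p$ operator with a fixed point such that $\liminf|Rx_k|^{1/k}>0$.*
2. *There is a $C^1$ contraction, definable in $\mathbb R_{\rm an,exp}$, such that $|Rx_k|\ge\exp(-Ck^2\log(k+1))$ for all $k$.*

*Proof.* See Appendix C. ∎

The same bounds apply to the outputs of a method, since evaluating them at most doubles the count.

### E. Comparisons with other methods

*1) SuperMann.* Under its three hypotheses, [1] obtains $Q$-superlinear residuals at low arithmetic cost, also for operators that are not definable. Theorem VI.3 keeps these residuals as upper bounds. It adds an $R$-superlinear guarantee for all definable operators, including those on which SuperMann is sublinear.

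*2) Cutting planes.* The methods of [8] spend a fixed number of evaluations on each digit of accuracy. A tracking program uses cuts to obtain $O(\log h)$ digits per cycle, and gains a number of digits proportional to $h$.

*3) Affine normalization.* Rescaling by affine maps is a standard tool for convex functions and domains [15], [16], where one normalizes a convex set. A residual comes with no convex sublevel sets, and Lemma V.1 uses elimination instead. The principle that only unstable errors need to be observed is that of detectability in linear control.

*4) Singular endgames.* Extrapolating a path in a fractional power of its parameter goes back at least to [17]. A superlinear endgame for polynomial systems of corank one is given in [18]. Algorithm 3 applies this idea to a nonsmooth operator, with a generic anchor keeping the path in the smooth region.

## VII. Conclusions

For tame nonexpansive operators, superlinear convergence requires neither an error bound nor smoothness, and evaluations of the operator suffice. For subanalytic operators the error can be made to decay doubly exponentially. Two questions remain open. One is whether the search in Algorithm 1 can be replaced by an efficient rule that learns the frames. The other is the optimal rate for $\mathbb R_{\rm an,exp}$, which lies between the bounds of Theorem VI.3 and Proposition VI.5.

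## Appendix A. Proofs of Section V

### Proof of Proposition V.2

Let $\tilde G_t=F_t^*(e^tR+\mathrm{id})$.

*Claim 1.* Let $p$ be one of the points (5) and let $x=F_tp$. Then

$$\langle\tilde G_t(p),p-F_t^{-1}z\rangle=e^t\langle Rx,x-z\rangle+\langle x,x-z\rangle\ge-\tfrac14\|z\|^2 .$$

By (4), $F_t^{-1}z$ is bounded, and hence so is the left side. It follows that $x$ is bounded and, by (1), that $Rx\to0$. Thus all $2n$ points $F_tp_i^\pm$ tend to $z$. The columns of $L_{F_t}$ are half-differences of these points, so $L_{F_t}\to0$ and $F_t(0)\to z$.

In Lemma V.1, these $2n$ points are the unique solution of a semialgebraic system in $e^t$, the points themselves, and the values of $R$ at them. For large $t$ they lie where $R$ is definable. Hence they and $F_t$ are definable.

*Claim 2.* We have $\tilde G_t-G_t\to0$ locally uniformly. The bounded definable pairs (5) converge to pairs $(p_i^\pm,q_i^\pm)$. The resolvents of $G_t$ are nonexpansive, so they are bounded in $t$ at every point. They are also definable, and so converge pointwise to a definable firmly nonexpansive map. This map is the resolvent of $G$, and $(p_i^\pm,q_i^\pm)\in\operatorname{gph}G$.

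By induction on $i$, the origin is interior to the convex hull of $\{p_j^\pm:j\le i\}$ in $\mathbb R^i\times\{0\}$. So $0\in\Omega$.

*Claim 3.* By graphical convergence, there are finitely many bounded families $u_j(t)$, with $G_t(u_j(t))$ bounded, whose convex hull contains a closed ball of fixed radius $r$ around $p$. Monotonicity gives $\langle G_t(u),u_j(t)-u\rangle\le C(1+\|u\|)$. Taking convex combinations gives (6). The same argument proves (6) for $\tilde G_t$.

*Claim 4.* Let $\|v\|\le1$ and fix a sign. By strong monotonicity there is $u$ with $u_{>i}=v$ such that $y=\tilde G_t(u)$ has $y_{<i}=0$ and $y_i=\pm\frac12$. For each of the points $p=p_j^\pm$, $j\le i$, at time $t$, monotonicity gives

$$\big\langle(\tilde G_t(p)-y)_{\le i},u_{\le i}\big\rangle\le C+\|v\|\|y\| .$$

By (4), $\|u\|\le C(1+\|v\|\|y\|)$. Since $\langle y,u\rangle\le\frac12\|u\|+\|v\|\|y\|$, inequality (6) for $\tilde G_t$ at $p=0$ yields $\|y\|\le C(1+\|v\|\|y\|)$. For small $v$, both $y$ and $u$ are therefore bounded in $t$. Any cluster point is as required. ∎

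### Proof of Proposition V.3

*Claim 1.* Suppose $X\neq0$, and let $X_i(u)=\alpha u_i+b(u_{>i})$ be its last nonzero component. The graph of $G$ is invariant under

$$(u,y)\mapsto(e^{\tau X}u,\ e^{-\tau L_X^\top}y).$$

This flow fixes $u_{>i}$, preserves the condition $y_{<i}=0$, and under that condition multiplies $y_i$ by $e^{-\alpha\tau}$. For two graph points with equal $u_{>i}$ and with $y_{<i}=y'_{<i}=0$, monotonicity reads $(y_i-y_i')(u_i-u_i')\ge0$.

Let $\alpha=0$. Choose a small $v$ with $b(v)\neq0$ and take the points of Proposition V.2(4). Comparing the flow of the first with the second gives $u_i^++\tau b(v)\ge u_i^-$ for all $\tau$, which is impossible.

Let $\alpha\ne0$, and put $\xi=-b(0)/\alpha$. Comparing $(p_i^\pm,q_i^\pm)$ with its own flow gives

$$\pm(e^{-\alpha\tau}-1)(e^{\alpha\tau}-1)(\pm1-\xi)\ge0 .$$

Hence $\xi\ge1$ and $\xi\le-1$, which is again impossible.

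*Claim 2.* The family $A_t=F_t^{-1}\dot F_t$ is definable. If it does not converge, then $\|A_t\|\to\infty$ and $A_t/\|A_t\|\to X\ne0$. Given $\tau>0$, define $t'$ by $\int_t^{t'}\|A_\sigma\|\,d\sigma=\tau$. Then $t'-t\to0$ and $F_t^{-1}F_{t'}\to e^{\tau X}$. Passing to the limit in

$$G_{t'}=e^{t'-t}(F_t^{-1}F_{t'})^*G_t \tag{11}$$

gives $G=(e^{\tau X})^*G$, contrary to claim 1.

*Claim 3.* Let $J=(\mathrm{id}+G)^{-1}$. By (D2) it is $C^1$ on an open set $U$ of full measure. The graph of $g^*G$ consists of the pairs $(g^{-1}Jw',L_g^\top(w'-Jw'))$. For $w\in U$, the implicit function theorem therefore shows that $\Theta_w$ is $C^1$ near $I$, with

$$D\Theta_w(I)X=DJ(w)V(w)-X(Jw),\qquad V(w)=X(Jw)-L_X^\top(w-Jw).$$

Suppose this vanishes for all rational $w\in U$, and hence on all of $U$. The field $V$ is Lipschitz, so its flow is bi-Lipschitz. By Fubini's theorem, almost every trajectory of $\dot w=V(w)$ lies in $U$ at almost every time.

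Along such a trajectory, the locally Lipschitz functions $u=Jw$ and $y=w-Jw$ satisfy $\dot u=X(u)$ and $\dot y=-L_X^\top y$. The graph of $G$ is closed, so all of it is invariant under this flow. By claim 1, $X=0$.

Thus the kernels of $D\Theta_w(I)$, for rational $w\in U$, intersect trivially. Finitely many of them already do. ∎

### Proof of Lemma V.5

At a point $u$ of a steady or steep ball we have $c\le\|G_t(u)\|\le Ce^t$. Hence the definable function $\frac d{dt}\log\|G_t(u)\|$ has a limit in $[0,1]$.

*Claim 1.* The map $H$ is a limit of monotone maps. Taking $t'=t+h$ in (11) gives $(e^{hA})^*H=e^{-sh}H$ locally for small $h$. So $\mathcal L_AH=-sH$.

Suppose $H(u)\notin E(s/2)$. Choose $\alpha>s/2$ smaller than every eigenvalue of $-L_A^\top$ that exceeds $s/2$. Decompose $\xi=\xi'+\xi''$, with $\xi''\in E(s/2)$ and $\xi'$ in the complementary spectral subspace. With adapted Euclidean norms on the two subspaces and a small $\eta>0$, the form $Q(\xi)=|\xi'|^2-\eta|\xi''|^2$ satisfies

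$$Q(H(u))>0,\qquad DQ(\xi)(-L_A^\top\xi)\ge2\alpha Q(\xi)+c\|\xi\|^2 .$$

Fix $t$ and put $\xi(\tau)=L_{F_\tau}^\top R(F_tu)$. Then $\dot\xi=L_{A_\tau}^\top\xi$. Since $A_\tau\to A$, there is $t_0$, independent of $t$, such that $-\frac d{d\tau}Q(\xi)\ge2\alpha Q(\xi)$ for $\tau\ge t_0$.

Moreover $\xi(t)=m_t(H(u)+o(1))$, where $m_t=e^{-t}\|G_t(u_0)\|=e^{-st+o(t)}$. Using (1) and the boundedness of $F_t^{-1}z$, we obtain

$$c\,e^{2\alpha t}m_t^2\le Q(\xi(t_0))\le C\|R(F_tu)\|^2\le C\langle\xi(t),u-F_t^{-1}z\rangle\le Cm_t .$$

This forces $2\alpha\le s$, a contradiction.

*Claim 2.* By (11), $(e^{hA})^*H$ is a pointwise positive multiple of $H$. So $\mathcal L_AH$ is parallel to $H$.

Fix $u$ in the ball. Arbitrarily close to $u$ there are points $u'$ that are not comparable to $u$ and satisfy $\langle H(u'),u'-u\rangle<0$; it suffices to take $u'$ near $u-\delta H(u)$. For such a point, monotonicity excludes $\|G_t(u)\|=o(\|G_t(u')\|)$. Hence $\|G_t(u')\|=o(\|G_t(u)\|)$.

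For small $h$ let $u_t=F_t^{-1}F_{t+h}u$, which tends to $e^{hA}u$. By (11), $\|G_t(u_t)\|$ has the same order as $\|G_{t+h}(u)\|$, and thus as $\|G_t(u)\|$. Monotonicity between $u_t$ and $u'$ gives, in the limit,

$$\langle H(e^{hA}u),e^{hA}u-u'\rangle\ge0 .$$

Letting $u'\to u$, and then $h\to0$ from both sides, gives $\langle H(u),A(u)\rangle=0$.

Finally, by monotonicity of $G_t$, the inequality $\langle H(u),u'-u\rangle>0$ implies $\langle H(u'),u'-u\rangle\ge0$. Apply this to $u'=u+\delta v+\eta\delta^2H(u)$, with $v\perp H(u)$ and $\eta>0$. As $\delta\to0$ we get $\langle DH(u)v,v\rangle+\eta\ge0$. ∎

## Appendix B. Proof of Theorem V.6

We first show how inequalities pass from a dense set to the whole graph of $G$.

**Lemma B.1.** *Let $Y$ be an affine field and $f$ a continuous function. Suppose that at each $u$ in a dense subset of $\mathbb R^n$ one of the following holds:*

- *(a) $G_t(u)\to y$ with $\langle y,Y(u)\rangle\le f(u)$;*
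- *(b) $\|G_t(u)\|\to\infty$ and $\lim\langle G_t(u),Y(u)\rangle/\|G_t(u)\|\le0$.*

*Then $\langle q,Y(p)\rangle\le f(p)$ for all $(p,q)\in\operatorname{gph}G$.*

*Proof.* Take $r$ from (6) at the origin, and fix $\eta>0$. For small $\delta>0$, the equation

$$u-p=\delta Y(u)+\delta\eta(e-p)$$

defines an affine bijection $e\mapsto u$. So we can choose $u$ in the dense set with $\|e\|\le r/4$. As $\delta\to0$ we have $u\to p$. Once $\|u-p\|\le r/4$, inequality (6) gives $\langle G_t(u),e-p\rangle\le C-\frac r2\|G_t(u)\|$. Therefore

$$\langle G_t(u),u-p\rangle\le\delta\langle G_t(u),Y(u)\rangle+\delta\eta\big(C-\tfrac r2\|G_t(u)\|\big).$$

On the other hand, there are $p_t\to p$ with $G_t(p_t)\to q$, and monotonicity gives $\langle G_t(u),u-p_t\rangle\ge\langle G_t(p_t),u-p_t\rangle$.

In case (b), dividing by $\|G_t(u)\|$ yields $0\le-\delta\eta r/2$, which is false. So (a) holds, and

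$$\langle q,Y(u)+\eta(e-p)\rangle\le f(u)+C\eta .$$

Let $\delta\to0$ and then $\eta\to0$. ∎

Now suppose that $0\ne X\in\mathfrak s$ and $[X,A]=\omega X$ with $\omega>0$. Write $L=L_X$. Since $\omega X$ is a commutator of triangular matrices, $X$ has zero diagonal.

**Step 1: $X^2=0$.** On a steady ball, both $\mathcal L_X$ and $\mathcal L_A$ multiply $H$ by constants. By (2),

$$\mathcal L_XH=\omega^{-1}\mathcal L_{[X,A]}H=0. \tag{12}$$

On a steep ball, differentiating $\langle H,A\rangle=0$ along $X$ and using (2) gives

$$\langle H,X\rangle=0. \tag{13}$$

In the first case we pair (12) with $X$, and in the second we differentiate (13) along $X$. In both cases Lemma V.5 gives

$$\langle H,X^2\rangle=-\langle DH\,X,X\rangle\le0 .$$

By Lemma B.1, $\langle y,X^2(u)\rangle\le0$ on all of $\operatorname{gph}G$. If $X^2\ne0$, its last nonzero component, say the $i$-th, is an affine function $b(u_{>i})$. Proposition V.2(4) then gives $\pm b(v)\le0$ for all small $v$, a contradiction.

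Thus $LX(u)=0$, $L^2=0$, and the flow of $X$ is $u\mapsto u+\tau X(u)$.

**Step 2: there is no jump across the flow.** Let $\Sigma$ be a $C^3$ hypersurface near one of its points, with $X$ transversal to it. Take a flow box $W$ around this point and a $C^3$ function $\theta$ on $W$ with $\partial_X\theta=1$ and $\Sigma\cap W=\{\theta=0\}$. The two sides $W^\pm=\{\pm\theta>0\}$ are connected and regular, so each consists of points of one kind.

Assume that $G_t$ has finite limits on $W^-$. We claim that it has finite limits on $W^+$ as well, and that the two limits are restrictions of a single solution of $\mathcal L_XH=0$ on $W$.

Since $W^-\subset\Omega$, the side $W^+$ is not steep. Otherwise (6), applied to $u\in W^+$ and $p=u-\tau X(u)\in W^-$, would give $\langle H,X\rangle>0$, contrary to (13).

Fix $u_0\in W^+$ and let $m_t=\max\{1,\|G_t(u_0)\|\}$ and $s=1-\lim\frac d{dt}\log m_t$. Then $G_t/m_t$ converges on $W^\pm$ to maps $H^\pm$, either of which may be zero. By Lemma V.5 and (12), they take values in $E(s/2)$ and satisfy

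$$\mathcal L_XH=0,\qquad\mathcal L_AH=-sH,\qquad S:=DH+DH^\top\succeq0. \tag{14}$$

Extend each of $H^\pm$ to $W$ by solving $\mathcal L_XH=0$ along the flow. All of (14) persists. Indeed, affine pullbacks preserve $S\succeq0$, and $\mathcal L_X(\mathcal L_AH+sH)=0$ by (2).

For either extension, $DH\,X=-L^\top H$ gives $\langle SX,X\rangle=-2\langle H,LX\rangle=0$. So $SX=0$, and therefore

$$\nabla\langle H,X\rangle=DH^\top X+L^\top H=2L^\top H. \tag{15}$$

In particular, $L^\top DH$ is symmetric. Since $L^2=0$, this yields $L^\top SL=0$, and hence

$$SL=0. \tag{16}$$

Let $\Delta=H^+-H^-$. At $p\in\Sigma\cap W$, monotonicity between $p+\delta e$ and $p-\delta e$, with $\delta\to0$, shows that $\langle\Delta(p),e\rangle\ge0$ whenever $\langle\nabla\theta(p),e\rangle>0$. So $\Delta$ is parallel to $\nabla\theta$ on $\Sigma\cap W$. Both $\Delta$ and $\nabla\theta$ are annihilated by $\mathcal L_X$, so on all of $W$

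$$\Delta=\chi\nabla\theta,\qquad\chi=\langle\Delta,X\rangle .$$

Put $a=L^\top\nabla\theta$, so that $a^\top L=0$. By (15), $\nabla\chi=2\chi a$. By (16),

$$0=(D\Delta+D\Delta^\top)L=2\chi\,(\nabla^2\theta\,L+aa^\top).$$

Suppose that $\chi(p)\neq0$ at some $p\in\Sigma\cap W$. Near $p$ we then have $Da=L^\top\nabla^2\theta=-aa^\top$. The function $\phi=\sqrt{|\chi|}$ satisfies $\nabla\phi=\phi a$ and $\nabla^2\phi=\phi(aa^\top+Da)=0$. So $\phi$ agrees near $p$ with a nonzero affine function, which we also call $\phi$.

Decompose the space of affine functions into the generalized eigenspaces of $-\partial_A$, and call the eigenvalues *weights*. We find the weight of $\phi$ in two ways.

- By (2) and (14), $\partial_A\chi=(\omega-s)\chi$. So $\phi$ has weight $(s-\omega)/2$.
- By continuity from both sides, $\Delta(p)\in E(s/2)$. So, up to an additive constant, the function $\langle\Delta(p),\cdot\rangle$ has weights at most $s/2$. Since $\partial_A\partial_X-\partial_X\partial_A=\omega\partial_X$, the operator $\partial_X$ lowers weights by $\omega$. Hence $u\mapsto\langle\Delta(p),X(u)\rangle$ has weights at most $s/2-\omega$. This affine function has value $\chi(p)$ and gradient $\chi(p)a(p)$ at $p$, so it is a nonzero multiple of $\phi$.

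Together these give $(s-\omega)/2\le s/2-\omega$, contradicting $\omega>0$.

So $\Delta=0$ on $\Sigma\cap W$, and hence on $W$. If $m_t\to\infty$, then $H^-=0$ while $\|H^+(u_0)\|=1$, which is impossible. Thus $m_t$ is bounded, and the claim follows.

**Step 3: contradiction.** Call a regular point $u$ *good* if $X(u)\ne0$ and the line $u+\mathbb RX(u)$ meets $\Sigma$ only transversally, at points near which $\Sigma$ is a $C^3$ hypersurface.

Almost every point is good. The flow lines through the exceptional subset of $\Sigma$ in (D2) fill a set of dimension less than $n$. The flow lines tangent to the rest of $\Sigma$ consist of critical values of $(p,\tau)\mapsto e^{\tau X}p$, and these form a null set by Sard's theorem.

The line of a good point meets $\Sigma$ in a discrete definable set, hence finitely often. Let $u\in\Omega$ be good. By (6), $y=\lim G_t(u)$ is finite. We follow the line in both directions, using (12) between crossings and Step 2, for $X$ or $-X$, at crossings. This shows that

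$$(u+\tau X(u),\ y-\tau L^\top y)\in\operatorname{gph}G\qquad\forall\tau\in\mathbb R. \tag{17}$$

Monotonicity between (17) and any $(p,q)\in\operatorname{gph}G$ reads

$$\langle y-q,u-p\rangle+\tau\big(\langle y,X(p)\rangle-\langle q,X(u)\rangle\big)\ge0\qquad\forall\tau .$$

So $\langle y,X(p)\rangle=\langle q,X(u)\rangle$. Let $X_i(u)=b(u_{>i})$ be the last nonzero component of $X$. Subtracting the identities for $(p_i^+,q_i^+)$ and $(p_i^-,q_i^-)$ gives

$$\langle y,Le_i\rangle=b(u_{>i}). \tag{18}$$

By (17) and convexity, $\Omega$ is invariant under translation by the span of the vectors $X(u)$, for good $u\in\Omega$. This span contains $Le_i$.

If $u\notin\operatorname{cl}\Omega$, then $\|G_t(u)\|\to\infty$. By (6), the limit direction of $G_t(u)$ has positive inner product with $u-p$ for every $p\in\Omega$. It is therefore orthogonal to $Le_i$. Lemma B.1, with $Y=\pm Le_i$ and $f=\pm b$, now extends (18) to all of $\operatorname{gph}G$.

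Finally, $Le_i$ is supported on the coordinates below $i$. At the points of Proposition V.2(4), identity (18) thus gives $b(v)=0$ for all small $v$. This contradicts the choice of $i$.

Hence $X\mapsto[X,A]$ has only real nonpositive eigenvalues on $\mathfrak s$, and (7) follows from its Jordan form. ∎

## Appendix C. Proof of Proposition VI.5

*Claim 1.* This is a version of the classical bisection adversary; compare [19]. Let $q=5^{-p-1}$ and $I_0=[0,1]$. Put $R=-c$ to the left of $I_0$ and $R=c$ to its right.

Given $x_k$, let $I_k$ be the second or the fourth fifth of $I_{k-1}$, chosen so that $x_k\notin I_k$. On the two components of $I_{k-1}\setminus I_k$, join the values $\pm cq^{k-1}$ and $\pm cq^k$ by rescaled copies of a fixed smooth increasing step that is flat at both ends. Put $R=0$ at the common point of the intervals.

On the $k$-th pieces, the derivatives of order at most $p$ are $O(c\,5^{-k})$. So $R$ is $C^p$, and $0\le R'\le1$ if $c$ is small. By construction, $|Rx_k|\ge cq^k$.

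*Claim 2.* Let $\zeta(y)=\operatorname{sign}(y)/(1+\log(1+1/|y|))$, with $\zeta(0)=0$. Let $\xi\in\mathbb R$, and let $f$ be holomorphic on the disc of radius $2$, real on the real axis, and bounded by $\frac14$. Put

$$S(y)=\xi+2y+y\,f(\zeta(y)).$$

Since $|y\zeta'(y)|\le\zeta(y)^2$, and $|f'|\le\frac14$ on $[-1,1]$, the map $S$ is $C^1$ with $\frac32\le S'\le\frac52$. Thus $R=S^{-1}$ is definable in $\mathbb R_{\rm an,exp}$, and $T=\mathrm{id}-R$ is a $C^1$ contraction.

Start with $\xi_1=x_1-1$ and $f_1=0$. Suppose that the pair $(\xi_k,f_k)$ has produced the nonzero answers $y_i=Rx_i$, $i\le k$. Let $t_k=1+\max_{i\le k}1/|\zeta(y_i)|$. Let $\pi_k$ be the polynomial of least degree that takes the value $1/y_i$ at each node $\zeta(y_i)$.

These are the values of the function $\pm(e^{\pm1/\zeta-1}-1)$, which is holomorphic for $\pm\operatorname{Re}\zeta>0$. It is bounded by $2e^{t_k}$ on the discs of radius $1/(2t_k^2)$ around the nodes. Cauchy's formula for divided differences, on the boundary of the union of these discs, and Newton's interpolation formula give

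$$\sup_{|\zeta|<2}|\pi_k(\zeta)|\le e^{t_k}(Ct_k^2)^k=:B_k .$$

Put $\delta_k=2^{-k-2}/B_k$. The pair $(\xi_k+\delta_k,\ f_k-\delta_k\pi_k)$ produces the same $k$ answers as $(\xi_k,f_k)$. For one of the two pairs we have $|x_{k+1}-\xi|\ge\delta_k/2$, and we take it as $(\xi_{k+1},f_{k+1})$. Then $|y_{k+1}|\ge\delta_k/5$, so $t_{k+1}\le t_k+Ck\log t_k$. Summing gives $t_k\le t_1+Ck^2\log t_k$, and hence $t_k=O(k^2\log(k+1))$.

The changes in $f$ sum to at most $\frac14$ in the supremum norm, and the changes in $\xi$ are summable. So the pairs converge to an admissible pair that reproduces every answer. For this pair, $|Rx_k|=|y_k|\ge e^{-t_k}$. ∎
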